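# Latent Thresholds for Financial Volatility: Minimax Rates when the GARCH Function Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine minimax rates for a nonparametric GARCH(1,1) model whose conditional variance function jumps at a known number of unknown thresholds in the unobserved lagged variance. The variance is bounded and returns enter the recursion censored. Between the thresholds, the function has Hölder smoothness $s>1$, is an increasing contraction in the lagged variance and is U-shaped in the lagged return. Further conditions keep the jumps from vanishing, make the thresholds accessible and bound the stationary mass near them.

From $T$ returns, the bivariate function can be estimated in mean absolute error at the *univariate* rate $T^{-s/(2s+1)}$, which is impossible without a jump. The thresholds have the same rate. In contrast, the mean squared forecast error is of order $T^{-s/(s+2)}$, as in *four-dimensional* regression. The upper bounds hold for sub-Gaussian innovations with a smooth positive density, and they are sharp up to constants for Gaussian innovations. In the parametric two-regime case, the persistence parameters have rate $T^{-1}$ and the threshold only $T^{-1/2}$, which reverses the classical theory of threshold models.

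Keywords: Conditional variance; Conjugacy; GARCH model; Minimax rate; Threshold model; Volatility

## 1 Introduction

A nonparametric GARCH(1,1) model writes the conditional variance of a return as an unknown function of the previous return and the previous conditional variance. Audrino and Bühlmann (2009) expand this function in B-splines. They allow it to be non-smooth, and they point out that piecewise constant splines describe volatility regimes. Regimes selected by the lagged variance also occur in the tree-structured models of Audrino and Bühlmann (2001). The basic statistical question is how accurately such a model can be learned and used for forecasting. The consistency theorem of Audrino and Bühlmann (2009) concerns an ARCH($p$) approximation and leaves this question open.

For smooth functions the answer is now largely known. Bühlmann and McNeil (2002) introduced an iterative estimator under a contraction condition. Meister and Kreiß (2016) obtained nearly the rates of bivariate regression. Deng et al. (2026) reach the regression rates of Stone (1982), up to logarithms, for estimation and forecasting with general lag orders. In this theory the latent variance costs as much as one observed regressor. Continuity in the lagged variance is assumed throughout, so thresholds in that variable are excluded.

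We show that such thresholds change the answer, and that they change estimation and forecasting in opposite directions. Under the boundedness, shape and non-degeneracy conditions of Section 2, with smoothness $s>1$ and Gaussian innovations, the minimax risks are as follows.

| | Without a jump | With a jump |
|---|---|---|
| Variance function, mean absolute error | $\gtrsim T^{-s/(2s+2)}$ | $\asymp T^{-s/(2s+1)}$ |
| Thresholds, mean absolute error | not identified | $\asymp T^{-s/(2s+1)}$ |
| Forecasts, mean squared error | $\lesssim T^{-2s/(2s+2)}$ | $\asymp T^{-2s/(2s+4)}$ |

The reason is that a jump magnifies small errors. An error of size $\varepsilon$ in the recursion typically puts the fitted variance on the wrong side of a threshold on a fraction $\varepsilon$ of days, and the next fitted variance is then wrong by a fixed amount. The likelihood therefore changes by order $\varepsilon$ per observation, rather than $\varepsilon^2$. There is one exception: a monotone transformation of the variance scale changes no regime at all. Our main technical result, Proposition 1, shows quantitatively that this is the only exception. Hence only a function of one variable has to be estimated at a regression rate.

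When the threshold variable is observed, the threshold is $T$-consistent and the other coefficients are $\sqrt T$-consistent; see Chan (1993) and Li et al. (2011). Theorem 2 gives the opposite ordering for a threshold in the variance. Its closest analogue is two-regime regression with a linear index, where the normalized index coefficients converge at the fast rate (Lee et al., 2021; Yu and Fan, 2021). There the index is not generated by the function being estimated. Gonzalo and Martínez (2006) study parametric moving averages with a threshold in the unobserved shock. The exponent $s/(s+2)$ is familiar from boundary estimation (Korostelev and Tsybakov, 1993). To our knowledge, neither the reduction to a univariate rate nor the reversal of the parametric rates has been obtained before.

Our estimator uses the constants that define the model class and searches over exponentially large finite sets. It establishes what is statistically possible, and we make no claim of computational efficiency.

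## 2 The model

We consider centered returns and write $V_t=\sigma_t^2$:

$$
X_t=\sigma_tZ_t,\qquad V_{t+1}=f(X_t,V_t)\qquad(t\ge1).\tag{2.1}
$$

The $Z_t$ are i.i.d. The unknown starting value $V_1$ is independent of them and has an arbitrary law on $I=[a,b]\subset(0,\infty)$. We put $\mathcal F_t=\sigma(V_1,Z_1,\dots,Z_t)$.

Fix $m\ge1$ and $K>0$, and let $\bar x=\max(-K,\min(x,K))$. A *link* $f$ consists of thresholds $r=(r_1<\dots<r_m)$ in $I$ and branches $f_0,\dots,f_m:[-K,K]\times\mathbb R\to\mathbb R$. We extend the branches by $f_j(x,v)=f_j(\bar x,v)$ and set

$$
f(x,v)=f_{j_f(v)}(x,v),\qquad j_f(v)=\#\{i:r_i<v\},\qquad \varrho_f(v)=\min_i|v-r_i|.
$$

We call $j_f(v)$ the regime of $v$. The Hölder norm of $C^s$ controls the derivatives up to order $\lceil s\rceil-1$ and the Hölder constant, of exponent $s+1-\lceil s\rceil$, of the highest ones. Fix $s>1$, $0<\kappa<D<1$ and $L,M<\infty$. Our conditions are the following.

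**(A1)** $\mathbb EZ_t=0$, $\mathbb EZ_t^2=1$ and $\mathbb Ee^{c_0Z_t^2}<\infty$ for some $c_0>0$. The density $p$ of $Z_t$ is positive, is $C^s$ on compact sets, and satisfies $\int|zp'(z)|\,dz<\infty$.

**(A2)** $f$ maps $\mathbb R\times I$ into $I$. On $[-K,K]\times\mathbb R$, every branch satisfies $\|\nabla f_j\|_{C^{s-1}}\le L$ and $\kappa\le\partial_vf_j\le D$.

**(A3)** $x\,\partial_xf_j(x,v)\ge\kappa x^2$ for $|x|\le K$. For $v\in I$,
$$
f(\pm K,v)\ge r_m+\kappa,\qquad f(0,v)\le\max(v,r_1)-\kappa .
$$

**(A4)** The thresholds are at least $\kappa$ apart, and $\sup_x|f_i(x,r_i)-f_{i-1}(x,r_i)|\ge\kappa$ for every $i$.

Condition (A2) imposes contraction only within regimes, and $D$ may be any number below one. By (A3), a very large return leads to the top regime and a run of small returns leads to the bottom one. The response to returns may be asymmetric, and the jumps may have either sign.

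Let $\mathcal G$ be the set of links satisfying (A2)–(A4). By Lemma 1 below, each $f\in\mathcal G$ determines a unique stationary law $\pi_f$ of $(X_t,V_t)$. Our model class $\mathcal M$ consists of the $f\in\mathcal G$ which also satisfy a margin condition.

**(A5)** $\pi_f(\varrho_f(V)\le y)\le My$ for all $y>0$.

Section 4 verifies these conditions for two-regime GARCH(1,1) models. Throughout, $c$ and $C$ are positive constants depending only on the fixed quantities above and on $p$.

A candidate $g\in\mathcal G$, with thresholds $r^g$, defines the filter
$$
W^g_{t+1}=g(X_t,W_t^g),
$$
started at $a$ unless stated otherwise. We often write $W_t$ for $W_t^g$. Put $J_t=j_f(V_t)$ and $J_t^g=j_g(W_t)$, and call $t$ a *mismatch* if $J_t\ne J^g_t$. Lemma 1 also gives a unique stationary law $\pi=\pi_{f,g}$ of $(X_t,V_t,W_t)$. With $\pi[\cdot]$ denoting expectation, define
$$
d(f,g)=\pi[(V-W)^2],\qquad \|f-g\|=\max_j\sup_{\mathbb R\times I}|f_j-g_j|+|r-r^g|,
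$$
where $|\cdot|$ is the maximum norm for vectors.

## 3 The estimation algorithm and its properties

We observe $X_1,\dots,X_T$. Let
$$
\varepsilon_T=T^{-s/(s+2)},\qquad\delta_T=T^{-s/(2s+1)} .
$$
Since $s>1$, we have $\varepsilon_T\le\delta_T$.

The algorithm uses two finite sets. The first, $\mathcal G_T\subset\mathcal G$, is an $\varepsilon_T$-net for $\|\cdot\|$. For the second, consider the tuples $\chi=(\chi_0,\dots,\chi_m)$ with $\|\chi_j\|_{C^s(I)}\le L'$, where $L'$ is the constant in Proposition 1. Choose among them a $\delta_T$-net in the supremum norm, truncate its values to $I$, and call the result $\mathcal H_T$. Given $g$, we write $\chi(w)=\chi_{j_g(w)}(w)$.

A $C^s$ ball on a $q$-dimensional rectangle has supremum-norm entropy $O(\varepsilon^{-q/s})$ (Kolmogorov and Tikhomirov, 1961). We can therefore arrange that
$$
\log|\mathcal G_T|\le CT\varepsilon_T,\qquad\log|\mathcal H_T|\le CT\delta_T^2.\tag{3.1}
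$$

For $w\in[a,r_1^g]$, let $\xi_i^g(w)$ be the unique solution in $(0,K)$ of $g_0(\xi,w)=r_i^g$. This is the positive return which moves the filter exactly onto its $i$th threshold. Let $n=\lfloor T/2\rfloor$, and let $\langle\cdot\rangle$ denote the average over $n<t<T$.

**Recalibrated pseudo-likelihood algorithm**

*Step 1 (pseudo-likelihood).* Compute
$$
\hat g=\operatorname*{argmin}_{g\in\mathcal G_T}\sum_{t=1}^n\Big(\log W^g_t+\frac{X_t^2}{W_t^g}\Big).
$$
In the remaining steps, $g=\hat g$.

*Step 2 (recalibration of the scale).* Compute
$$
\hat\chi=\operatorname*{argmin}_{\chi\in\mathcal H_T}\ \max_{\chi',\chi''\in\mathcal H_T}\Big|\Big\langle\big(X_t^2-\chi(W_t)\big)\operatorname{sign}\big(\chi'(W_t)-\chi''(W_t)\big)\Big\rangle\Big|,
$$
and put $\tilde V_t=\hat\chi(W_t)$.

*Step 3 (branches).* Let $\hat f_0,\dots,\hat f_m$ be the branches of a link $\tilde f\in\mathcal G_T$ minimizing
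$$
\big\langle|\tilde V_{t+1}-\tilde f_{J_t^g}(X_t,\tilde V_t)|\big\rangle .
$$

*Step 4 (thresholds).* Fix a bounded kernel $\mathcal K$ on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil-1$. With $h=T^{-1/(2s+1)}$, put
$$
k_{t,i}=\frac{1\{J_t^g=0\}}{h}\,\mathcal K\Big(\frac{X_t-\xi_i^g(W_t)}h\Big),\qquad
\hat r_i=\operatorname*{argmin}_{y\in I}\big|\langle k_{t,i}(X_{t+1}^2-y)\rangle\big| .
$$
The final estimate is $\hat f(x,v)=\hat f_j(x,v)$ with $j=\#\{i:\hat r_i<v\}$.

Step 1 uses the Gaussian criterion of Audrino and Bühlmann (2009). Step 2 uses the minimum distance principle of Yatracos (1985). We need its $L^1$ guarantee because the rare large errors after mismatches dominate the squared error.

### 3.1 Connections to conjugate recursions

Let $\psi$ be increasing, and define a link by
$$
g_j(x,w)=\psi\big(f_j(x,\psi^{-1}(w))\big),\qquad r_i^g=\psi(r_i).\tag{3.2}
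$$
If $W_1=\psi(V_1)$, then $W_t=\psi(V_t)$ for all $t$, and there are no mismatches. The next result is a stable converse.

**Proposition 1.** *Assume (A1). There is a constant $L'$, depending only on the constants defining $\mathcal G$, such that the following hold for all $f,g\in\mathcal G$.*

*(i) $\pi(J\ne J^g)\le C\,d(f,g)$.*

*(ii) $\pi\big[1\{J^g=0\}\,|f(\xi_i^g(W),V)-r_i|\big]\le C\,d(f,g)$ for $i=1,\dots,m$.*

*(iii) There is a tuple $\chi$ with $\max_j\|\chi_j\|_{C^s(I)}\le L'$ and*
$$
\pi\big[|V-\chi(W)|\big]\le C\,\pi\big[(V-W)^2\big].\tag{3.3}
$$

The proof is in Appendix A. Without $\chi$, the Cauchy–Schwarz inequality gives only the square root of the right-hand side of (3.3). A piecewise smooth transformation of one variable thus squares the error bound.

The idea that itineraries largely determine a map up to a change of coordinates comes from one-dimensional dynamics (Milnor and Thurston, 1988). We use no result of that theory. Here the returns provide the smoothness of the change of coordinates and the linear bound.

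### 3.2 Minimax asymptotics

We measure estimation error by $\Delta(\hat f,f)=\int|\hat f-f|\,d\pi_f$. For forecasts $\hat V_t$ based on $X_1,\dots,X_{t-1}$, we use the out-of-sample criteria of Audrino and Bühlmann (2009),
$$
\text{OS-L}_q(\hat V)=\frac1T\sum_{t=T+1}^{2T}|\hat V_t-V_t|^q,\qquad q=1,2 .
$$
Maximal risks are taken over the link and the law of $V_1$.

**Theorem 1.** *Let $s>1$ and assume (A1).*

*(a) Uniformly over $f\in\mathcal M$ and the law of $V_1$,*
$$
\mathbb E\,\Delta(\hat f,f)+\mathbb E|\hat r-r|+\mathbb E\,\text{OS-L}_1(\tilde V)\le C\,T^{-s/(2s+1)},
$$
$$
\mathbb E\,\text{OS-L}_2(W^{\hat g})\le C\,T^{-s/(s+2)} .
$$

*(b) Let the innovations be Gaussian. Given $s,m,I,K,D$, let $\kappa$ be sufficiently small and $L,M$ sufficiently large. For large $T$, the minimax risk over $\mathcal M$ is at least $cT^{-s/(2s+1)}$ for each of the first three losses, and at least $cT^{-s/(s+2)}$ for $\text{OS-L}_2$.*

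*(c) In the setting of (b), replace (A4) by $f_0=\dots=f_m$. Then the minimax risk is at least $cT^{-s/(2s+2)}$ for $\Delta$, and at most $CT^{-s/(s+1)}$ for $\text{OS-L}_2$.*

The proof is in Appendix B. Part (c) reproduces the known exponents of the smooth case. It is included so that the comparison is made with the same losses and side conditions.

The forecasts in (a) use a model fitted once, on the first $T$ returns. The lower bounds also apply to forecasters who refit every day. For forecasts in $I$, the expected excess Gaussian negative log-likelihood per observation is comparable to $\mathbb E\,\text{OS-L}_2$, so it has the same minimax rate.

There is no conflict with the lower bounds for bivariate regression. In (2.1), the value $f(X_t,V_t)$ is the conditional mean of $X_{t+1}^2$, but it also selects the next regime without noise. Ordinary regression has no counterpart of this second source of information.

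## 4 Results for the two-regime GARCH(1,1) model

Let $m=1$ and
$$
f_j(x,v)=\omega_j+\alpha_j\bar x^2+\beta_jv\qquad(j=0,1).\tag{4.1}
$$
Suppose that
$$
\alpha_j>0,\quad0<\beta_j<1,\quad0<\omega_j<(1-\beta_j)r,\quad(\omega_0+\beta_0r,\alpha_0)\ne(\omega_1+\beta_1r,\alpha_1),
$$
and that the censoring level is so large that $\beta_1^2K^2\min_j\alpha_j>r$. Then (A2)–(A4) hold for suitable constants.

Condition (A5) holds as well. If $V_t$ is close to $r$, none of the last three returns was censored. Given $V_{t-3}$ and a sequence of regimes, $V_t$ is then a constant plus a positive definite quadratic form in these three returns. Their joint density is bounded, and the part of $[-K,K]^3$ where $|V_t-r|\le y$ has volume at most $Cy$. All these bounds are uniform on a neighborhood of the parameter.

The standardized variance $U_t=(V_t-r)/\alpha_0$ satisfies
$$
U_{t+1}=\begin{cases}\nu_0+\bar X_t^2+\beta_0U_t,&U_t\le0,\\ \nu_1+\rho\bar X_t^2+\beta_1U_t,&U_t>0,\end{cases}
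\qquad \nu_j=\frac{\omega_j-(1-\beta_j)r}{\alpha_0},\quad\rho=\frac{\alpha_1}{\alpha_0}.\tag{4.2}
$$
We therefore use the coordinates $\theta=(\eta,\tau)$, with
$$
\eta=(\beta_0,\beta_1,\rho,\nu_0,\nu_1),\qquad\tau=(r,\alpha_0).
$$
Changing $\tau$ alone is the case of an affine $\psi$ in (3.2).

Let $\Theta$ be a product of seven non-degenerate compact intervals, all of whose links belong to $\mathcal M$. Let $\hat\theta=(\hat\eta,\hat\tau)$ minimize the criterion of Step 1, computed from all $T$ returns, over a lattice in $\Theta$ with mesh $T^{-1}$ in $\eta$ and $T^{-1/2}$ in $\tau$. Put $\hat U_t=(W_t^{\hat\theta}-\hat r)/\hat\alpha_0$. Let $\tilde\tau$ be the coefficient vector in the least squares regression of $X_t^2$ on $(1,\hat U_t)$ with weights $(W_t^{\hat\theta})^{-2}$.

**Theorem 2.** *Assume (A1), and let $\Theta$ be as above.*

*(a) Uniformly over $\Theta$, $\ \hat\eta-\eta=O_P(T^{-1})$ and $\hat\tau-\tau=O_P(T^{-1/2})$.*

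*(b) For every $\theta\in\Theta$, with $\Sigma=\pi_f[V^{-2}(1,U)^\top(1,U)]$,*
$$
\sqrt T(\tilde\tau-\tau)\Rightarrow\mathcal N\big(0,\operatorname{Var}(Z_1^2)\,\Sigma^{-1}\big).
$$

*(c) For Gaussian innovations, no coordinate of $\eta$ can be estimated with error $o_P(T^{-1})$ uniformly over $\Theta$, and no coordinate of $\tau$ with error $o_P(T^{-1/2})$.*

The proof is in Appendix C. For Gaussian innovations, the covariance $2\Sigma^{-1}$ is the inverse Fisher information per observation in the submodel where $\eta$ is known. Of the seven parameters, only two directions carry uncertainty of order $T^{-1/2}$, and the threshold is one of them.

## 5 Conclusions

Under (A1)–(A5), regime switches determine a GARCH recursion very accurately, apart from the scale on which variance is measured. Estimating that scale is a univariate problem, and it sets the rate for both the variance function and the thresholds. Squared forecast error is governed instead by the days on which a regime is misclassified. Compared with a smooth model, a threshold model is therefore easier to estimate and harder to forecast in mean square.

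We have not treated uncensored returns with unbounded variance, an unknown number of thresholds, or adaptation to $s$. It also remains open whether a polynomial-time method, such as a form of spline boosting, attains the rates in Theorem 1.

## A Proof of Proposition 1

### A.1 Stability of discontinuous filters

Let $p_v(x)=v^{-1/2}p(x/\sqrt v)$. Three elementary facts hold for $v,v',w\in I$ and $g\in\mathcal G$.

**(F1)** We have $c\le p_v\le C$ on $[-K-1,K+1]$, $\|p_v\|_{C^s[-K,K]}\le C$, and $\int|p_v-p_{v'}|\le C|v-v'|$. This follows from (A1).

**(F2)** The set $\{|x|\le K:\varrho_g(g(x,w))\le y\}$ has length at most $4m\sqrt{y/\kappa}$. Indeed, (A3) gives $|g(x,w)-g(x',w)|\ge\kappa(x-x')^2/2$ for $x,x'\in[-K,K]$ of equal sign. Censored returns lead to a distance of at least $\kappa$ from all thresholds. Hence $\mathbb P(\varrho_g(g(X,w))\le y)\le C\sqrt y$ when $X\sim p_v$.

**(F3)** With $x_0=\min(K,\kappa/(2L))$, we have $g(x,w)\le\max(w,r_1^g)-\kappa/2$ for $0\le x\le x_0$.

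Consider the Markov chain $S_t=(V_t,W_t)$. In each coordinate we cut $I$ at the thresholds and regard it as a disjoint union of $m+1$ closed intervals. The facts above extend to the added endpoints by continuity. The state space is compact for the metric
$$
\operatorname{dist}(S,S')=|v-v'|+|w-w'|+1\{\text{the pairs of regimes differ}\}.
$$
The next lemma adapts the stepwise maximal coupling used for contractive GARCH processes by Doukhan and Neumann (2019). Condition (A4) is not used in this subsection.

**Lemma 1.** *Two copies of the chain with arbitrary starting states can be coupled so that*
$$
\sum_{t\ge1}\mathbb E\big[\operatorname{dist}(S_t,S'_t)+1\{X_t\ne X_t'\}\big]\le C.
$$
*The chain has a unique stationary law.*

*Proof.* Couple the two returns maximally at each time. For an integer $k_0$, a *trial* started at time $u$ requires at its $k$th step that $X_{u+k-1}=X'_{u+k-1}$ and, in addition, that
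$$
\begin{aligned}
&X_{u+k-1}\ge K&&\text{if }k\le k_0,\\
&\min\{\varrho_f(V_{u+k}),\varrho_g(W_{u+k})\}>2bD^{k-1}&&\text{if }k>k_0 .
\end{aligned}
$$
Suppose the first $k$ steps succeed. By induction, using (A2) and (A3), the two copies have the same regimes at time $u+k$, and each coordinate differs by at most $bD^{k-1}$.

By (F1) and (F2), the conditional probability of failing at a step $k>k_0$ is at most $CD^{k/2}$. Fix $k_0$ so that these bounds sum to at most $1/2$. The first $k_0$ steps succeed with probability at least $c^{k_0}$. Thus, given the past, a trial never fails with probability at least $c^{k_0}/2$, and
$$
\mathbb E[\text{duration}\cdot1\{\text{failure}\}]\le k_0+C\sum_kkD^{k/2}\le C.
$$
Start a new trial after each failure. The expected time until the start of the successful trial is then bounded. After that time the returns agree and the distances decrease geometrically, which proves the inequality.

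By (F2), a transition lands on a threshold with probability zero. Together with (F1) and dominated convergence, this shows that the chain is Feller on a compact space. It therefore has a stationary law, which is unique by the coupling. Taking $g=f$ gives the same conclusion for $V_t$ alone. □

By (F3), a bounded run of returns in $[0,x_0]$ leads to regime $0$. For $v$ in that regime, $f(\cdot,v)$ is increasing and $L$-Lipschitz on $[0,K]$, and its range covers $[r_1-\kappa,r_m+\kappa]$. This gives a fourth fact.

**(F4)** Under stationarity, $\mathbb P(J^g_t=0)\ge c$, and $\mathbb P(J_t=0,V_{t+1}\in H)\ge c\operatorname{Leb}(H)$ for Borel sets $H\subset[r_1-\kappa,r_m+\kappa]$.

Call a measurable function $\ell(x,S)$ *regular* if $0\le\ell\le C$ and $\ell(x,\cdot)$ is $C$-Lipschitz for $\operatorname{dist}$, for every $x$.

**Lemma 2.** *Let $\ell$ be regular, $\ell_t=\ell(X_t,S_t)$ and $\mu=\pi[\ell]$. For every starting state, every $N$ and $0<\lambda\le c$,*
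$$
\Big|\mathbb E\sum_{t\le N}\ell_t-N\mu\Big|\le C,\tag{A.1}
$$
$$
\mathbb E\exp\Big\{\lambda\Big(\frac{N\mu}4-\sum_{t\le N}\ell_t\Big)\Big\}\le C.\tag{A.2}
$$

*Proof.* Coupling with a stationary copy gives (A.1), with constant $C_1$, say. For (A.2) we may assume $\mu>0$. Let $N_0=\lceil2C_1/\mu\rceil$ and $Y=\sum_{t\le N_0}\ell_t$. Then $N_0\mu\le C$ and $\mathbb EY\ge N_0\mu/2$. The Markov property and (A.1) give
$$
\mathbb EY^2\le2\,\mathbb E\sum_{t\le N_0}\ell_t\Big(\ell_t+\mathbb E\Big[\sum_{t<u\le N_0}\ell_u\,\Big|\,\mathcal F_t\Big]\Big)\le C\,\mathbb EY .
$$
For small $\lambda$, it follows that $\mathbb Ee^{-\lambda Y}\le1-\lambda\mathbb EY/2\le e^{-\lambda N_0\mu/4}$ from every starting state. Apply this to $\lfloor N/N_0\rfloor$ successive blocks. □

We shall use the following consequence of Jensen's inequality:
$$
\mathbb E\max_iY_i\le\lambda^{-1}\log\sum_i\mathbb Ee^{\lambda Y_i}.\tag{A.3}
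$$
Suppose $\hat\ell$ is selected in any way from a fixed finite set $\mathcal L$ of regular functions, possibly attached to different links $g$. Then (A.2) and (A.3) yield
$$
\mathbb E\,\pi[\hat\ell]\le\frac4N\,\mathbb E\sum_{t\le N}\hat\ell_t+\frac{C(1+\log|\mathcal L|)}N.\tag{A.4}
$$

**Lemma 3.** *Let $A_1=0$ and $A_{t+1}=DA_t+|f_{J_t}-g_{J_t}|(X_t,V_t)$. Then*
$$
\begin{aligned}
\mathbb E\sum_{t\le N}\big(|V_t-W_t|+1\{J_t\ne J^g_t\}\big)\le{}&C\,\mathbb P(V_1\ne W_1)\\
&+C\sum_{t\le N}\Big\{\mathbb EA_t+\mathbb P\big(\varrho_f(V_t)\le2A_t+2|r-r^g|\big)\Big\}.
\end{aligned}
$$
*In particular, for $f\in\mathcal M$ and $g\in\mathcal G$,*
$$
d(f,g)\le b\,\pi[|V-W|]\le C\|f-g\|.\tag{A.5}
$$

*Proof.* Call $t$ *primary* if $\varrho_f(V_t)\le2A_t+2|r-r^g|$, or if $t=1$ and $V_1\ne W_1$. This event is determined before $X_t$ is drawn. Call $u$ a *cut time* if the trial of Lemma 1, started at $u$ with two identical copies, never fails. If $u^*$ is the first cut time at or after $u$, the proof of Lemma 1 shows that the conditional mean of $u^*-u$, given the past, is at most $C$.

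At a mismatch,
$$
\varrho_f(V_t)\le|V_t-W_t|+|r-r^g|.\tag{A.6}
$$
Let $t=u+k$ be the first mismatch after a cut time $u$. Both coordinates are in regime $m$ at times $u+1,\dots,u+k_0$, so $k>k_0$. Contraction within regimes gives $|V_t-W_t|\le bD^{k-1}+A_t$. Since $bD^{k-1}<\varrho_f(V_t)/2$, (A.6) shows that $t$ is primary. Similarly, if $V_1=W_1$, then $|V_t-W_t|\le A_t$ at the very first mismatch, which is therefore primary.

Consequently every mismatch lies in $[u,u^*]$ for some primary $u$. The expected number of mismatches up to $N$ is thus at most $C$ times the expected number of primary times up to $N$. Moreover,
$$
|V_t-W_t|\le A_t+D^{t-1}|V_1-W_1|+b\sum_{u<t}D^{t-u-1}1\{J_u\ne J_u^g\}.
$$
Summation proves the first claim. For (A.5), start from $\pi$, use $A_t\le\|f-g\|/(1-D)$ and (A5), divide by $N$ and let $N\to\infty$. □

### A.2 Proof of the proposition

Write $d=d(f,g)$.

*Part (i).* Regard $F(v)=f(\cdot,v)$ and $G(w)=g(\cdot,w)$ as elements of $L^2[-K,K]$. Both maps are $C$-Lipschitz within regimes. By (A4) and the Lipschitz bound in $x$, $F$ has a jump of norm at least some $c_1>0$ at each $r_i$. Stationarity and (F1) give
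$$
\pi\big[\|F(V)-G(W)\|_2^2\big]\le C\,\mathbb E(V_2-W_2)^2=Cd .
$$
Fix $y>0$, small compared with $c_1$ and $\kappa$. Call $(v,w)$ *good* if $|v-w|\le y$ and $\|F(v)-G(w)\|_2\le y$. The other pairs have probability at most $Cd/y^2$. It suffices to show that no good pair is a mismatch when $d$ is below a small constant, since (i) is trivial otherwise.

For such $d$ and each $i$, (F4) provides good pairs $(v_-,w_-)$ and $(v_+,w_+)$ with
$$
v_-\in(r_i-3y,r_i-2y),\qquad v_+\in(r_i+2y,r_i+3y).
$$
Then $r_i-4y<w_-<w_+<r_i+4y$ and $\|G(w_+)-G(w_-)\|_2\ge c_1-Cy$. So a threshold of $g$ separates $w_-$ from $w_+$. These $m$ intervals are disjoint, and therefore that threshold is $r_i^g$. In particular, $|r_i-r_i^g|\le4y$.

Suppose a good pair $(v,w)$ is a mismatch. Then $v$ and $w$ lie on opposite sides of their $i$th thresholds for some $i$. Say $v\le r_i$ and $w>r_i^g$; the other case is symmetric. Both points are within $6y$ of $r_i$. Hence consecutive members of the list
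$$
F(v_-),\ F(v),\ G(w),\ G(w_+),\ F(v_+)
$$
are within $Cy$ of each other. This contradicts $\|F(v_+)-F(v_-)\|_2\ge c_1-Cy$.

*Part (ii).* Let $w\le r_1^g$ and $\xi=\xi_i^g(w)$. By (A2) and (A3),
$$
\kappa/L\le\xi\le K-\kappa/L.\tag{A.7}
$$
Put $z=f(\xi,v)-r_i$. If $z>0$, every $x\in(\xi-\min(z,\kappa)/L,\xi)$ satisfies $f(x,v)>r_i$ and $g(x,w)<r_i^g$. If $z<0$, the reverse inequalities hold on the corresponding interval to the right of $\xi$. Since $|z|\le b$, the conditional probability of a mismatch at the next time is at least $c|z|$. Now use stationarity and (i).

*Part (iii).* For $s>1$, composition preserves $C^s$ bounds. So does the implicit function theorem, when the relevant partial derivative is bounded away from zero.

We begin with regime $0$. By (A.7) and (A3), $\xi_1^g$ has bounded $C^s$ norm on $[a,r_1^g]$. Define $\chi$ there by
$$
f_0\big(\xi_1^g(w),\chi(w)\big)=r_1 .
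$$
Since $\partial_vf_0\ge\kappa$ on the whole line, $\chi$ is well defined and has bounded $C^s$ norm. When $J=J^g=0$,
$$
|V-\chi(W)|\le\kappa^{-1}|f(\xi_1^g(W),V)-r_1|.
$$

Put $y_k=\min(b,r_1^g+k\kappa/2)$. We claim that for every $k$ there is a function $\chi$ on $[a,y_k]$, with bounded $C^s$ norm within each regime of $g$, such that
$$
\pi\big[1\{W\le y_k\}|V-\chi(W)|\big]\le Cd.\tag{A.8}
$$
The constants may depend on $k$. Parts (i) and (ii) give the case $k=0$.

Assume the claim for $k$. Let $H\subset(r_1^g,y_{k+1}]$ be an interval of length at most $l_0=\kappa x_0^2/(8m)^2$, contained in a single regime $j$ of $g$. By (F3), $g_j(x,H)\subset[a,y_k]$ for $x\in[0,x_0]$. Stationarity, (F1) and (A.8) give
$$
\int_0^{x_0}\pi\big[1\{W\in H\}\,|f(x,V)-\chi(g_j(x,W))|\big]\,dx\le Cd .
$$
By (F2), the $x$ for which $g_j(x,H)$ contains a threshold of $g$ have measure at most $x_0/2$. We can therefore choose $x_H\in[0,x_0]$ outside this set at which the integrand is at most $Cd$. Define $\chi_H$ on $H$ by
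$$
f_j\big(x_H,\chi_H(w)\big)=\chi\big(g_j(x_H,w)\big).
$$
The interval $g_j(x_H,H)$ lies in one regime, so $\chi_H$ has bounded $C^s$ norm. Using $\partial_vf_j\ge\kappa$ when $J=j$, and (i) otherwise, we obtain
$$
\pi\big[1\{W\in H\}|V-\chi_H(W)|\big]\le Cd .
$$

Take a fixed smooth partition of unity on $I$ whose supports are intervals of length at most $l_0$. Intersect these supports with the regimes and with $(r_1^g,y_{k+1}]$. Redefine $\chi$ on $(r_1^g,y_{k+1}]$ as the resulting convex combination of the $\chi_H$. There are boundedly many intervals, so the claim holds for $k+1$.

After at most $\lceil2b/\kappa\rceil$ steps we have $y_k=b$. Extend each piece of $\chi$ to $I$ by its Taylor polynomials at the endpoints. None of the norm bounds involves $p$. □

## B Proof of Theorem 1

### B.1 Upper bounds

All losses are bounded, so we may take $T$ large. By (A1),
$$
\mathbb Ee^{y(Z_t^2-1)}\le e^{Cy^2}\qquad(|y|\le c).\tag{B.1}
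$$

*Step 1.* Put $q_t=V_t/W_t^g$. Up to a term not depending on $g$, the criterion is
$$
\Lambda^g=\sum_{t\le n}\big\{q_t-1-\log q_t+(q_t-1)(Z_t^2-1)\big\}.\tag{B.2}
$$
Both $q_t-1-\log q_t$ and $(q_t-1)^2$ are comparable to $(V_t-W_t^g)^2$. Let $\Gamma^g=\sum_{t\le n}(V_t-W^g_t)^2$. Successive conditioning and (B.1) give a constant $c_2>0$ such that, for all sufficiently small $\lambda>0$,
$$
\mathbb E\exp\{\lambda(c_2\Gamma^g-\Lambda^g)\}\le1.\tag{B.3}
$$
Choose $g^*\in\mathcal G_T$ within $\varepsilon_T$ of $f$. By (A.1) and (A.5), $\mathbb E\Lambda^{g^*}\le C\,\mathbb E\Gamma^{g^*}\le CT\varepsilon_T$. Since $\Lambda^{\hat g}\le\Lambda^{g^*}$, (B.3), (A.3) and (3.1) yield $\mathbb E\Gamma^{\hat g}\le CT\varepsilon_T$. Then (A.4) gives
$$
\mathbb E\,d(f,\hat g)\le C\varepsilon_T.\tag{B.4}
$$
Conditioning on $\mathcal F_T$ and using (A.1) proves the bound for $\text{OS-L}_2$.

For the other steps we condition on $\mathcal F_n$ and write $\mathbb E_n$. Then $g=\hat g$ and $d=d(f,g)$ are fixed, and Lemma 2 applies to the chain started at $S_{n+1}$. By (B.4), conditional bounds of order $d+\delta_T$ suffice.

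*Step 2.* By Proposition 1(iii), some $\chi^*\in\mathcal H_T$ satisfies $\pi[|V-\chi^*(W)|]\le Cd+\delta_T$. Define
$$
R_1=\langle|V_t-\chi^*(W_t)|\rangle,\qquad
R_2=\max_{\chi',\chi''\in\mathcal H_T}\big|\langle(X_t^2-V_t)\operatorname{sign}(\chi'(W_t)-\chi''(W_t))\rangle\big| .
$$
By (A.1), $\mathbb E_nR_1\le C(d+\delta_T)$. The signs are predictable. Hence (B.1), (3.1) and (A.3), applied to the sums with $\lambda=\delta_T$, give $\mathbb E_nR_2\le C\delta_T$.

The criterion of Step 2 is at most $R_1+R_2$ at $\chi^*$, and hence also at $\hat\chi$. Taking $(\chi',\chi'')=(\hat\chi,\chi^*)$ in both and subtracting gives $\langle|\hat\chi(W_t)-\chi^*(W_t)|\rangle\le2(R_1+R_2)$. Therefore
$$
\mathbb E_n\langle|\tilde V_t-V_t|\rangle\le C(d+\delta_T).\tag{B.5}
$$
The functions $|v-\chi(w)|$ are regular. So (A.4) transfers this bound to $\pi[|V-\hat\chi(W)|]$, and (A.1) transfers it to $\text{OS-L}_1(\tilde V)$.

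*Step 3.* For $\tilde f\in\mathcal G_T$, consider the regular function $\ell^{\tilde f}_t=|f_{J_t}-\tilde f_{J_t}|(X_t,V_t)$. The $t$th term of the criterion differs from it by at most
$$
|\tilde V_{t+1}-V_{t+1}|+|\tilde V_t-V_t|+C\,1\{J_t\ne J_t^g\},
$$
whatever $\tilde f$ is. By (B.5), Proposition 1(i) and (A.1), the average of this bound has conditional mean at most $C(d+\delta_T)$. Also $\ell^{g^*}\le\varepsilon_T$. The minimizing property and (A.4) now give
$$
\mathbb E_n\,\pi_f\big[|\hat f_J-f_J|(X,V)\big]\le C(d+\delta_T).\tag{B.6}
$$

*Step 4.* Fix $i$, and write $k_t=k_{t,i}$ and $\xi_t=\xi^g_i(W_t)$. By (A.7), the kernel window lies in $[0,K]$. Taylor expansion and (F1) give
$$
\begin{aligned}
\mathbb E[k_t\mid\mathcal F_{t-1}]&=1\{J_t^g=0\}\,p_{V_t}(\xi_t)+O(h^s),\\
\mathbb E[k_t(V_{t+1}-r_i)\mid\mathcal F_{t-1}]&=1\{J_t^g=0\}\,\big(f(\xi_t,V_t)-r_i\big)\,p_{V_t}(\xi_t)+O(h^s).
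\end{aligned}
$$
The deviations from these conditional means are martingale differences with variances at most $C/h$. The same is true of $k_t(X_{t+1}^2-V_{t+1})$. Since $h^s=(Th)^{-1/2}=\delta_T$, Proposition 1(ii) and (A.1) imply
$$
\mathbb E_n\big|\langle k_t(X_{t+1}^2-r_i)\rangle\big|\le C(d+\delta_T).
$$
By (F4), (A.2) and Chebyshev's inequality, $\langle k_t\rangle\ge c$ outside an event of conditional probability at most $C\delta_T^2$. The definition of $\hat r_i$ gives
$$
|\hat r_i-r_i|\,|\langle k_t\rangle|\le2\,|\langle k_t(X_{t+1}^2-r_i)\rangle| .
$$
Hence $\mathbb E|\hat r-r|\le C\delta_T$.

Finally, $\hat r$ and $r$ assign the same regime to $v$ unless $\varrho_f(v)\le|\hat r-r|$. By (A5), this set has $\pi_f$-probability at most $M|\hat r-r|$. Together with (B.6), this bounds $\mathbb E\Delta(\hat f,f)$ and proves (a).

### B.2 Lower bounds

We use the two-point method and Assouad's method (Tsybakov, 2009, Chapter 2). Take $V_1=a$, so that every variance path is a function of the returns. For the laws of $2T$ returns, the Gaussian likelihood gives
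$$
\operatorname{KL}(P_f,P_g)\le C\sum_{t\le2T}\mathbb E_f(V_t-W_t^g)^2.\tag{B.7}
$$
If the divergence is at most $1/2$, Pinsker's inequality shows that $P_f\wedge P_g$ has mass at least $1/2$. The same holds for the laws of every initial segment of the returns.

For convenience, we describe variances on the affine scale on which $I$ becomes $[0,1]$. The base link is
$$
f_j^*(x,v)=0.1\,(1+j/m)+0.6\,\bar x^2/K^2+\beta v,\qquad r_i=0.5+0.05\,(i-1)/m,
$$
with $\beta=\min(D/2,0.05)$. Put
$$
B=[0.3,0.6],\qquad Q=[0.1K,0.2K]\times[0.35,0.45].
$$
We have $f^*(0,v)\le0.25$ and $0.7\le f^*(\pm K,v)\le0.85$, and $f^*_0<0.2$ on $Q$. Consequently:

**(P)** From every state, the next variance has a density between $c$ and $C$ on $B$.

We shall either conjugate $f^*$ by a map equal to the identity outside $B$, or perturb $f_0^*$ inside $Q$. In both cases the perturbations are bounded in $C^s$ and tend to zero in $C^1$, because $s>1$. Thus (P) is preserved, and it implies (A5). All the links belong to $\mathcal M$ for small $\kappa$ and large $L$, $M$ and $T$.

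Fix a smooth $\phi$ with $0\le\phi\le1$, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. Let $\gamma>0$ be a small constant.

*The link, the thresholds and $\text{OS-L}_1$.* Divide $[0.35,0.45]$ into intervals $H_i$ of length $h\asymp T^{-1/(2s+1)}$, and let $\phi_i$ be $\phi$ rescaled to $H_i$. For a binary vector $e$, put
$$
\psi_e(v)=v+\gamma h^s\sum_ie_i\phi_i(v),
$$
and let $f^e$ be the conjugate (3.2) of $f^*$ by $\psi_e$. Its variance path is $V_t^e=\psi_e(V_t^*)$, where $V_t^*$ is the filter of $f^*$. Each $\psi_e$ maps each $H_i$ onto itself.

If $e$ and $e'$ differ only in coordinate $i$, then $|V_t^e-V_t^{e'}|=\gamma h^s\phi_i(V_t^*)$. By (P) and (B.7), the divergence is at most $C\gamma^2Th^{2s+1}\le1/2$.

On $Q$ we have $f^e(x,v)=f_0^*(x,\psi_e^{-1}(v))$, and $\pi_{f^e}$ has density at least $c$. Moreover,
$$
\int_{H_i}|\psi_e^{-1}-\psi_{e'}^{-1}|=\int_{H_i}|\psi_e-\psi_{e'}|\ge c\gamma h^{s+1}.
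$$
So, for any estimator, the risks under $e$ and $e'$ restricted to the $i$th strip of $Q$ add up to at least $c\gamma h^{s+1}$. Summing over $i$ and averaging over $e$ gives the bound $c\gamma h^s$ for $\Delta$.

For forecasts, the expectations of $|\hat V_t-V_t|1\{V_t^*\in H_i\}$ under $e$ and $e'$ add up to at least
$$
\gamma h^s\int\phi_i(V_t^*)\,d(P_e\wedge P_{e'}),
$$
where the laws are those of $X_1,\dots,X_{t-1}$. Both conditional densities of $X_{t-1}$ are at least $c$ on $[0,K]$, and $\int_0^K\phi_i(f^*(x,v))\,dx\ge ch$ for every $v$. The display is therefore at least $c\gamma h^{s+1}$. The same summation gives the bound for $\text{OS-L}_1$.

For a threshold $r_i$, compare $f^*$ with its conjugate by $v\mapsto v+\gamma h^s\phi(1/2+(v-r_i)/h)$. The thresholds differ by $\gamma h^s$, and the divergence is again at most $1/2$.

*The loss $\text{OS-L}_2$.* Now let $h\asymp T^{-1/(s+2)}$ and $\zeta=\gamma h^s$. Divide $Q$ into congruent rectangles $Q_i$ with sides of order $h$. Let $\phi_i$ be the product of two copies of $\phi$, rescaled to $Q_i$. Define $f^e$ by replacing $f_0^*$ with
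$$
f_0^e=f_0^*+\zeta\sum_ie_i\phi_i .\tag{B.8}
$$

Let $e$ and $e'$ differ only in that $e_i=0$ and $e_i'=1$. Apply Lemma 3 with $f=f^e$ and $g=f^{e'}$. By (P), we have $\mathbb EA_t\le C\zeta h^2$, and clearly $A_t\le C\zeta$. If $\varrho_f(V_t)\le2A_t$, then $V_t\in B$. This forces $(X_{t-1},V_{t-1})\notin Q$ and hence $A_t=DA_{t-1}$. Since $A_{t-1}$ is $\mathcal F_{t-2}$-measurable, (P) bounds the probability of this event by $C\,\mathbb EA_{t-1}$. Thus
$$
\sum_{t\le2T}\mathbb E_e\big[|V_t^e-V_t^{e'}|+1\{t\text{ is a mismatch}\}\big]\le CT\zeta h^2\le C\gamma.\tag{B.9}
$$
In particular, the divergence is at most $1/2$.

Let $E_u$ be the event that $u$ is not a mismatch and $|V_u^e-V_u^{e'}|\le\zeta/4$. Let $b_u$ be its mass under the minimum of the two laws of $X_1,\dots,X_{u-1}$. By (B.9), $\sum_{u\le2T}P_e(E_u^c)\le CTh^2$. Hence, for large $T$,
$$
\frac1T\sum_{t=T+1}^{2T}b_{t-4}\ge\frac14.\tag{B.10}
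$$

On $E_u$, choose four successive returns in $[0,K]$ as follows.

1. Choose $x_u$ so that $V_{u+1}^e$ lies in the central quarter of the $v$-side of $Q_i$. These values have measure at least $ch$ and exceed $0.2K$. Both paths use the same unperturbed branch, so they remain within $\zeta/4=o(h)$. Both then lie in the central half of that side.
2. Choose $x_{u+1}$ in the central half of the $x$-side of $Q_i$. Then $\zeta/2\le V_{u+2}^{e'}-V_{u+2}^e\le2\zeta$, and both values are below $0.25$.
3. Choose $x_{u+2}$ so that $V_{u+3}^e\le r_1<V_{u+3}^{e'}$. The two values differ by at least $\beta\zeta/2$, so these returns have measure at least $c\zeta$.
4. Let $x_{u+3}$ be arbitrary. Then $V_{u+4}^{e'}-V_{u+4}^e\ge0.1/m$.

These quadruples have Lebesgue measure at least $c\zeta h^2$. Their conditional density is at least $c$ under both links. With $t=u+4$, every forecast therefore satisfies
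$$
\sum_{e''\in\{e,e'\}}\mathbb E_{e''}\Big[(\hat V_t-V_t^{e''})^2\,1\{(X_{t-3},V_{t-3}^{e''})\in Q_i\}\Big]\ge c\,\zeta h^2\,b_{t-4}.
$$
For a fixed link, the events in the indicators are disjoint in $i$. Sum over the rectangles, whose number is of order $h^{-2}$, and average over $e$ and $t$. By (B.10), the maximal risk is at least $c\zeta$. This proves (b).

### B.3 The model without a jump

If all branches of each link coincide, then $|V_t-W_t|\le A_t+D^{t-1}|V_1-W_1|$. Hence $d(f,g)\le C\|f-g\|^2$. Step 1, with a net of radius $T^{-s/(2s+2)}$ in this class, gives the upper bound in (c).

For the lower bound, use $f_0^e$ from (B.8) in every regime, with $h\asymp T^{-1/(2s+2)}$ and $\zeta=\gamma h^s$. Neighboring links have divergence at most $C\sum_t\mathbb EA_t^2\le CT\zeta^2h^2\le1/2$. They differ by at least $c\zeta h^2$ in $L^1(Q_i)$. Summation as before gives the bound $c\zeta$. □

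## C Proof of Theorem 2

Constants may now depend on $\Theta$. For a true value $\theta$ and a candidate $\theta'$, put $U'_t=(W_t^{\theta'}-r')/\alpha_0'$.

**Lemma 4.** *For $\theta,\theta'\in\Theta$,*
$$
\pi[|U-U'|]\le C|\eta-\eta'|,\qquad d(\theta,\theta')\asymp|\eta-\eta'|+|\tau-\tau'|^2 .
$$

*Proof.* By (4.2), the recursion for $U'$ involves only $\eta'$. Starting it at zero and using (A.1) shows that $\pi[|U-U'|]$ does not depend on $\tau'$. The first claim follows from (A.5), applied to the candidate $(\eta',\tau)$.

Write $d=d(\theta,\theta')$. We have
$$
V-W=(r-r')+(\alpha_0-\alpha_0')U+\alpha_0'(U-U'),\tag{C.1}
$$
and $U$ is bounded with variance at least $c$, by (F4). This gives the upper bound on $d$, and also $|\tau-\tau'|^2\le C(d+|\eta-\eta'|)$. It remains to prove that $|\eta-\eta'|\le Cd$.

Work under stationarity, and write "$Y\approx0$ on $E$" for $\mathbb E|Y|1_E\le Cd$. All variables below are bounded, so Proposition 1(i) allows us to ignore mismatches. Since $\xi_1^{\theta'}(W_t)^2=-\nu_0'-\beta_0'U_t'$, Proposition 1(ii) states that
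$$
(\nu_0-\nu_0')+(\beta_0-\beta_0')U_t+\beta_0'(U_t-U_t')\approx0\quad\text{on }\{J_t=0\}.\tag{C.2}
$$
When both regimes are $0$, the left-hand side equals $U_{t+1}-U'_{t+1}$. Thus
$$
U_{t+1}-U_{t+1}'\approx0\quad\text{on }\{J_t=0\}.\tag{C.3}
$$
Combining (C.3) with (C.2) at time $t+1$ gives
$$
(\nu_0-\nu_0')+(\beta_0-\beta_0')U_{t+1}\approx0\quad\text{on }\{J_t=J_{t+1}=0\}.
$$
By (F4) and the equivalence of norms on affine functions, $|\nu_0-\nu_0'|+|\beta_0-\beta_0'|\le Cd$. Since $\beta_0'\ge\kappa$, (C.2) now shows that $U_t-U_t'\approx0$ on $\{J_t=0\}$.

Use this last fact at time $t+2$, together with (C.3). On $\{J_t=0,J_{t+1}=1,J_{t+2}=0\}$ we obtain
$$
(\nu_1-\nu_1')+(\rho-\rho')\bar X_{t+1}^2+(\beta_1-\beta_1')U_{t+1}\approx0 .
$$
By (F3), this event contains $\{J_t=0,\ r<V_{t+1}<r+\kappa/2,\ 0\le X_{t+1}\le x_0\}$. There $(X_{t+1},V_{t+1})$ has density at least $c$, by (F1) and (F4). Equivalence of norms bounds the three coefficients by $Cd$. □

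*Part (a).* Define $\Lambda^{\theta'}$ and $\Gamma^{\theta'}$ as in Appendix B.1, with $T$ in place of $n$. The Cauchy–Schwarz inequality, (B.3) and (A.2) give, for a small fixed $\lambda$,
$$
\mathbb Ee^{-\lambda\Lambda^{\theta'}/2}\le\big(\mathbb Ee^{-\lambda c_2\Gamma^{\theta'}}\big)^{1/2}\le Ce^{-cTd(\theta,\theta')}.
$$
By Lemma 4 and the choice of meshes, $\sum_{\theta'}e^{-cTd(\theta,\theta')/2}\le C$, where the sum runs over the lattice. Moreover, some lattice point $\theta^*$ has $Td(\theta,\theta^*)\le C$. By (A.1), $\mathbb E\Gamma^{\theta^*}\le C$. So the predictable part of (B.2) has bounded mean and its martingale part has bounded variance, whence $\mathbb E|\Lambda^{\theta^*}|\le C$.

Since $\Lambda^{\hat\theta}\le\Lambda^{\theta^*}$, for all $y,z>0$ we get
$$
\mathbb P\big(Td(\theta,\hat\theta)>y\big)\le\mathbb P(\Lambda^{\theta^*}>z)+\sum_{\theta':\,Td(\theta,\theta')>y}\mathbb P(\Lambda^{\theta'}\le z)\le\frac Cz+Ce^{\lambda z/2-cy/2}.
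$$
Thus $Td(\theta,\hat\theta)$ is uniformly tight, and Lemma 4 gives (a).

*Part (b).* By (a), with probability arbitrarily close to one, $\hat\theta$ is one of boundedly many lattice points satisfying $Td(\theta,\theta')\le C$. It therefore suffices to establish a common expansion for deterministic sequences of such points.

For these, (A.1) and Lemma 4 give $\mathbb E\sum_{t\le T}|U_t-U_t'|\le C$. Put $Y_t=(1,U_t)^\top$ and $Y'_t=(1,U_t')^\top$. Then
$$
X_t^2=\tau^\top Y_t'+\alpha_0(U_t-U_t')+V_t(Z_t^2-1),
$$
and, by (C.1),
$$
\frac1T\sum_{t\le T}\mathbb E\big|Y_t'/W_t^2-Y_t/V_t^2\big|^2\to0 .
$$
Conditioning in the cross terms and using (A.1) shows that $\mathbb E(\sum_{t\le T}(\ell_t-\mu))^2\le CT$ for regular $\ell$. Hence the normalized weighted design matrix converges in probability to $\Sigma$, which is positive definite by (F4). The term $\alpha_0(U_t-U_t')$ contributes $O_P(T^{-1})$ to $\tilde\tau$. Orthogonality of martingale differences now gives
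$$
\sqrt T(\tilde\tau-\tau)=\Sigma^{-1}\frac1{\sqrt T}\sum_{t\le T}\frac{Y_t}{V_t}(Z_t^2-1)+o_P(1).
$$
The vectors $Y_t/V_t$ are bounded and predictable, so the martingale central limit theorem proves (b).

*Part (c).* Take two points of $\Theta$ which differ in one coordinate only, by $T^{-1}$ for a coordinate of $\eta$ or by $T^{-1/2}$ for a coordinate of $\tau$. By (B.7), (A.1) and Lemma 4, their divergence is bounded. Since $\int dP\wedge dP'\ge\frac12e^{-\operatorname{KL}(P,P')}$ (Tsybakov, 2009, Chapter 2), no test distinguishes them consistently. □
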